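\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{From selfish collision avoidance to mean field games with control on the acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ players of diameter $\eps$ in $\R^N$, $N\ge2$. They control their accelerations at a quadratic cost, undergo a velocity noise of intensity $\sigma>0$, and pay a fine $\Lambda_n$ for each player with whom they collide. We assume the Boltzmann--Grad scaling $n\eps^{N-1}\to\lambda$, bounded Lipschitz mean field costs, independent initial states with a bounded and compactly supported density, and $\Lambda_n\to\Lambda\in(0,\infty]$ with $\Lambda_n^2=o(\log n)$.

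We identify a kinetic mean field game whose local coupling is a multiple of Boltzmann's collision frequency. We prove that it has a solution for every time horizon and every $\lambda$, and that each solution is the limit of approximate closed-loop Nash equilibria. In the limit, the price of an encounter is not $\Lambda$ but $\frac{4\sigma}3(1-e^{-3\Lambda/4\sigma})$. If $\Lambda=\infty$, the expected number of collisions per player tends to zero, and rules of right of way give further equilibria, with nonsymmetric couplings. We do not address the convergence of arbitrary equilibria.
\end{abstract}

\section{Introduction}
Mean field games (MFGs), introduced in \cite{LL,HMC}, describe Nash equilibria among very many agents. In the models of Achdou, Mannucci, Marchi and Tchou \cite{AMMT} and of Cannarsa and Mendico \cite{CM}, the agents choose their acceleration, and their state is a position and a velocity $(x,v)\in\R^{2N}$. Many velocities then coexist at one position, so that the agents of an equilibrium run through each other. Pedestrians and vehicles try hard not to. In this paper we ask which MFG arises when the agents have a size and each of them, for her own sake, avoids the others.

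The systems that we obtain are
\begin{equation}\label{MFG}
\left\{\begin{array}{rl}
(i)&-\partial_tu-\sigma\Delta_vu-v\cdot D_xu+\frac12|D_vu|^2-\frac12|v|^2=F[m(t)]+\nu[m(t)],\\[2pt]
(ii)&\partial_tm-\sigma\Delta_vm+v\cdot D_xm-{\rm div}_v(mD_vu)=0,\\[2pt]
(iii)&m(0)=m_0,\qquad u(T)=G[m(T)],
\end{array}\right.
\end{equation}
in $(0,T)\times\R^{2N}$, with
\begin{equation}\label{nu}
\nu[m](x,v)=\lambda\omega\int_{\R^N}a(v,w)\,|v-w|\,m(x,w)\,dw .
\end{equation}
Here $\omega$ is the volume of the unit ball of $\R^{N-1}$. In the underlying game, the state $Z_i=(X_i,V_i)$ of player $i\in\{1,\dots,n\}$ obeys
\begin{equation}\label{dyn}
dX_i=V_i\,dt,\qquad dV_i=\alpha_i\,dt+\sqrt{2\sigma}\,dB_i .
\end{equation}
Players $i$ and $j$ \emph{collide} when $|X_i-X_j|\le\eps$. A collision is fined but does not alter the motion. Player $i$ minimizes
\begin{equation}\label{cost}
J_i=\E\Big[\int_0^T\Big(\tfrac12|\alpha_i|^2+\tfrac12|V_i|^2+F[m^{n,i}(t)](Z_i)\Big)dt+G[m^{n,i}(T)](Z_i(T))+\Lambda_n\cN_i\Big],
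\end{equation}
where $m^{n,i}$ is the empirical measure of the other players and $\cN_i$ is the number of players with whom $i$ collides. We let $n\eps^{N-1}\to\lambda$ and $\Lambda_n\to\Lambda\in(0,\infty]$, with $\Lambda_n^2=o(\log n)$. The limit has the following features.
\begin{enumerate}
\item For $a\equiv1$, \eqref{nu} is the collision frequency of the Boltzmann equation for hard spheres. Thus $a$ is the price of an encounter that would end in a collision if nobody reacted.
\item The players do react, by brief manoeuvres which disappear from the limiting trajectories but not from the costs. When the two players share the effort,
\[
a=\frac{4\sigma}{3}\big(1-e^{-3\Lambda/4\sigma}\big).
\]
This price stays finite for $\Lambda=\infty$. In that case the expected number of collisions of a player tends to zero, and $\nu$ is paid entirely in acceleration.
\item For $\Lambda=\infty$, rules of right of way are also self-enforcing. The price is then $4\sigma$ for the player who yields and $0$ for the other. Hence the same $n$-player game leads to different limit systems under different conventions, and the kernel $a$ need not be symmetric.
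\end{enumerate}
Our main results, under assumptions (H) below, are that \eqref{MFG} has a solution and that every solution is the limit of approximate Nash equilibria in closed loop. They require no smallness of $T$ or $\lambda$, no monotonicity and no potential structure.

Kinetic MFGs with couplings that are local in phase space were studied by Griffin-Pickering and M\'esz\'aros \cite{GM} and by Mimikos-Stamatopoulos \cite{MS}; there the coupling is part of the data. Fixed obstacles are treated in \cite{AMMT2,Ach}. The closest derivations of local couplings from $n$-player games that we know are those of Cardaliaguet \cite{Car} and of Flandoli, Ghio and Livieri \cite{FGL}. They concern nondegenerate diffusions with an interaction range that shrinks slowly, so that each player has more and more neighbours and the limit coupling is the limit of the microscopic cost. In our scaling $n\eps^N\to0$, each player has a bounded mean number of strong interactions, and the limit coupling is determined by a two-player game. Collision avoidance was modelled as a differential game in \cite{HB}, and kinetic crowd models were derived formally from avoidance rules in \cite{Deg}.

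The scaling is that of Lanford's theorem \cite{Lan}. The idea that a two-body problem renormalizes a dilute interaction is classical: see \cite{LSY} for the Bose gas and \cite{HR} for coagulating Brownian particles. We also use the logarithmic transform for quadratic MFGs \cite{Gue} and F\"ollmer's relation between entropy and control cost \cite{Fol,Leh}. The new difficulty is that all errors must be controlled uniformly over the deviations of a player who observes everyone and to whom everyone reacts. We build the strategies from the martingale of conditional collision probabilities, and we estimate the errors by its entropy production. No boundary regularity for the Kolmogorov equation is needed.

We construct equilibria; we do not claim that all equilibria of the $n$-player game converge to solutions of \eqref{MFG}. The noise is essential for our argument.

Section~\ref{sec:main} contains the assumptions and statements. Section~\ref{sec:oc} studies the control problem of a representative agent. Section~\ref{sec:enc} defines the strategies and estimates the encounters. The theorems are proved in Section~\ref{sec:proof}. In the Appendix we let $\sigma\to0$ and recover the deterministic system of \cite{AMMT}.

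\section{Assumptions and main results}\label{sec:main}
We write $z=(x,v)$. The Monge--Kantorovich distances are ${\bf d}_1$ and ${\bf d}_2$, and $\cP_1$ is the space of probability measures on $\R^{2N}$ with a finite first moment, endowed with ${\bf d}_1$.

\paragraph{Assumptions (H)}
\begin{itemize}
\item[(H1)] $N\ge2$, the numbers $T,\sigma,\lambda$ are positive, and $\eps=\eps_n$ satisfies $n\eps^{N-1}\to\lambda$.
\item[(H2)] $F$ and $G$ are bounded and Lipschitz continuous on $\cP_1\times\R^{2N}$.
\item[(H3)] $m_0$ is a bounded probability density with compact support.
\item[(H4)] $0<\Lambda_n\to\Lambda\in(0,\infty]$ and $\Lambda_n^2=o(\log n)$.
\item[(H5)] The \emph{convention} $\theta$ is a Borel function on $\R^N\times\R^N$, continuous almost everywhere, such that for all $v,w$
\[
\big(\theta(v,w),\theta(w,v)\big)\in\big\{(\tfrac{4\sigma}3,\tfrac{4\sigma}3),\ (4\sigma,0),\ (0,4\sigma)\big\}.
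\]
If $\Lambda<\infty$, then $\theta\equiv4\sigma/3$.
\end{itemize}
The three pairs mean that the effort is shared, that the first player yields, and that the second one yields. For instance, priority to the right in the plane is given by $\theta=4\sigma$, $4\sigma/3$ or $0$ according as $\det(v,w)$ is positive, zero or negative. The kernel in \eqref{nu} is
\[
a=\theta\,(1-e^{-\Lambda/\theta})\quad\text{if }\Lambda<\infty,\qquad\qquad a=\theta\quad\text{if }\Lambda=\infty .
\]

Let $\Gamma$ be the space of continuous paths $Z=(X,V):[0,T]\to\R^{2N}$ with $X'=V$, with the uniform norm $\|\cdot\|$. A motion \eqref{dyn} with $\alpha=0$ is called \emph{free}, and $P$ is its law on $\Gamma$ when $Z(0)$ has law $m_0$. The time marginals of a law $R$ on $\Gamma$ are denoted by $m^R(t)$. Since $m_0$ is dominated by a bounded, compactly supported function of $v$ alone,
\begin{equation}\label{gauss}
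m^P(t,x,v)\le Ce^{-c|v|^2}.
\end{equation}
Given $m\in C([0,T];\cP_1)$ with $m\le Cm^P$, set
\[
\ell(t,z)=\tfrac12|v|^2+F[m(t)](z)+\nu[m(t)](z),\qquad
\Psi_t=\int_t^T\ell(s,Z(s))\,ds+G[m(T)](Z(T)),
\]
and
\begin{equation}\label{uQ}
u(t,z)=-2\sigma\log E_{t,z}\big[e^{-\Psi_t/2\sigma}\big],\qquad
\frac{dQ}{dP}=\exp\frac{u(0,Z(0))-\Psi_0}{2\sigma},
\end{equation}
where $E_{t,z}$ refers to the free motion started at $z$ at time $t$. By Lemma~\ref{lem:oc} below, $u$ is the value function of an agent facing $m$, and $Q$ is the law of her optimal trajectory.

\begin{definition}\label{def:sol}
A pair $(u,m)$ is a solution of \eqref{MFG} if $m\in C([0,T];\cP_1)$, $m\le Cm^P$ for some $C$, $u$ is given by \eqref{uQ}, and $m=m^Q$.
\end{definition}
By the same lemma, a solution satisfies \eqref{MFG} in the sense of distributions, and $u$, $D_vu$ and $m$ are continuous in $(0,T)\times\R^{2N}$.

A \emph{play} consists of a filtered probability space, independent Brownian motions $B_i$, independent initial states of law $m_0$, and progressively measurable controls with $\int_0^T|\alpha_i|^2dt<\infty$ almost surely. The states are given by \eqref{dyn}. A (closed-loop) \emph{strategy} is a progressively measurable map $[0,T]\times\Gamma^n\to\R^N$. A player follows it if her control is this map evaluated on the actual trajectories $(Z_1,\dots,Z_n)$.

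\begin{theorem}\label{thm:ex}
Under assumptions {\rm(H)}, system \eqref{MFG} has a solution.
\end{theorem}

\begin{theorem}\label{thm:main}
Assume {\rm(H)} and let $(u,m)$ be any solution of \eqref{MFG}. There are symmetric profiles of closed-loop strategies and numbers $\delta_n\to0$ with the following properties.
\begin{enumerate}
\item There is a play, unique in law, in which everyone follows the profile. In this play the common cost $J^n$ tends to $\int u(0,\cdot)\,dm_0$, the law of any fixed number $r$ of trajectories converges to $Q^{\otimes r}$, and $\sup_t\E\,{\bf d}_1(m^{n,i}(t),m(t))\to0$.
\item In every play in which all players other than $i$ follow the profile, $J_i\ge J^n-\delta_n$.
\item If $\Lambda=\infty$, then in the play of point 1 we have $\Lambda_n\E\,\cN_i\to0$ and
\[
\E\int_0^T\tfrac12|\alpha_i|^2dt\longrightarrow\int_0^T\!\!\int_{\R^{2N}}\Big(\tfrac12|D_vu|^2+\nu[m(t)]\Big)m\,dz\,dt .
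\]
\end{enumerate}
\end{theorem}

\section{The optimal control problem}\label{sec:oc}
Let $H$ denote relative entropy. We use two standard consequences of Girsanov's theorem. First, a motion whose control is almost surely square integrable has a law that is absolutely continuous with respect to the free law, and this law is unique if the control is a given progressively measurable function of the path \cite[Chapter 7]{LS}. Second, if a motion with control $\alpha$ and initial law $m_0$ has law $R$, then \cite{Fol,Leh}
\begin{equation}\label{follmer}
2\sigma H(R|P)\le\E\int_0^T\tfrac12|\alpha|^2dt .
\end{equation}
Directly from \eqref{uQ}, every law $R$ with initial marginal $m_0$ satisfies
\begin{equation}\label{gibbs}
2\sigma H(R|P)+\int\Psi_0\,dR=\int u(0,\cdot)\,dm_0+2\sigma H(R|Q).
\end{equation}
Both formulas also hold for a motion started at a given $(t,z)$. Hence no control, even a randomized one, costs less than $u(t,z)$.

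Let $S_s$ be the free semigroup and $S_s^*$ its adjoint. Their kernel is a nondegenerate Gaussian, of width $s^{3/2}$ in $x$ and $s^{1/2}$ in $v$.

\begin{lemma}\label{lem:oc}
Let $m\in C([0,T];\cP_1)$ satisfy $m\le Cm^P$, and define $u$ and $Q$ by \eqref{uQ}.
\begin{enumerate}
\item The function $u$ is continuous, $-C\le u\le C(1+|v|^2)$, and $b:=-D_vu$ is continuous for $t<T$. For every $\eta>0$ we have $|b|\le C_\eta e^{\eta|v|^2}$. Equation \eqref{MFG}-$(i)$ holds in the sense of distributions.
\item The density $dQ/dP$ is positive and bounded. The law $Q$ is that of the motion with feedback $b$, and this feedback is optimal.
\item The density $m^Q$ is continuous for $t>0$ and solves \eqref{MFG}-$(ii)$ in the sense of distributions.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{gauss}, $0\le\nu[m]\le C(1+|v|)$, so $-C\le\ell\le C(1+|v|^2)$. The bounds on $u$ follow from Jensen's inequality, and with (H3) they show that $dQ/dP$ is bounded. The function $h=e^{-u/2\sigma}$ satisfies
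\[
h(t)=S_rh(t+r)-\frac1{2\sigma}\int_0^rS_s(\ell h)(t+s)\,ds .
\]
Differentiating the kernel gives $|D_vS_s\psi|(z)\le Cs^{-1/2}E_{0,z}[|g|\,|\psi(Z(s))|]$, where $g$ is a standard Gaussian vector. Hence $h$ is continuous, and so is $D_vh$ for $t<T$.

Let $\eta$ be small and $r=\min(\eta^2,T-t)$. For $s\le r$ we have $h(t,z)=E_{t,z}[e^{-\int_t^{t+s}\ell/2\sigma}h(t+s,Z(t+s))]$. Since $h$ is bounded, H\"older's inequality yields
\[
E_{t,z}\big[(1+|g|)\,((1+|\ell|)h)(t+s,Z(t+s))\big]\le C_\eta\,h(t,z)^{1-\eta}e^{C\eta|v|^2}.
\]
When $t+r=T$, we estimate the first term of the Duhamel formula by $|Dh(T)|\le Ch(T)$ instead of differentiating the kernel. In both cases $|D_vh|/h\le C_\eta h^{-\eta}e^{C\eta|v|^2}\le C_\eta e^{C'\eta|v|^2}$, which is the bound on $b$.

In distributions, $(\partial_t+v\cdot D_x+\sigma\Delta_v)h=\ell h/2\sigma$. This operator commutes with the maps $h\mapsto h(t+s,x+y+tw,v+w)$. Averaging them over small $(s,y,w)$ produces smooth functions which converge locally uniformly to $h$, together with their $v$-gradients, while the right-hand sides converge in $L^1_{\rm loc}$ and stay locally bounded. The chain rule and It\^o's formula therefore apply to $h$. The first gives \eqref{MFG}-$(i)$. The second shows that the density process $h(t,Z(t))e^{-\int_0^t\ell/2\sigma}/h(0,Z(0))$ of $Q$ is the stochastic exponential of $\int b\cdot dB/\sqrt{2\sigma}$. So $Q$ has drift $b$, equality holds in \eqref{follmer}, and $m^Q$ solves \eqref{MFG}-$(ii)$.

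Finally, $m^Q=h\hat h$, where $\hat h(t)$ is the density of $Z(t)$ under $e^{-\int_0^t\ell/2\sigma}h(0,Z(0))^{-1}P$. Since $\hat h\le Cm^P$, the product $\ell\hat h$ is bounded, and Duhamel's formula gives $\|\hat h(t)-S_s^*\hat h(t-s)\|_\infty\le Cs$. The function $S_s^*\hat h(t-s)$ is continuous in $(t,z)$ for $t>s$, so $\hat h$ is continuous for $t>0$.
\end{proof}

Let $\mathcal K_L$ be the set of laws $R\le LP$ with initial marginal $m_0$. It is convex and narrowly compact. The next lemma is an elementary substitute for velocity averaging.

\begin{lemma}\label{lem:cpt}
If $R_j\to R$ narrowly in $\mathcal K_L$, then $m^{R_j}\to m^R$ in $L^1((0,T)\times\R^{2N})$, and the associated costs $\Psi_0$ converge in $L^1(P)$.
\end{lemma}
\begin{proof}
Let $e(t)$ be the entropy of $R_j$ relative to $P$, both restricted to $[0,t]$. It is nondecreasing and at most $\log L$. Compare $R_j$ with the law which agrees with it up to time $t-s$ and is free afterwards. The chain rule and Pinsker's inequality give
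\[
\int_s^T\|m^{R_j}(t)-S_s^*m^{R_j}(t-s)\|_{L^1}^2\,dt\le2\int_s^T\big(e(t)-e(t-s)\big)dt\le2s\log L .
\]
For fixed $s$ and $t$, the densities $S_s^*m^{R_j}(t-s)$ converge in $L^1$ by Scheff\'e's lemma. This proves the first assertion. The domination by $Lm^P$ gives convergence with the weight $1+|v|$, and convergence in $\cP_1$ at each time. The second assertion follows from (H2) and \eqref{gauss}.
\end{proof}

For $k\in\mathbb N$, let $\mathcal T_k(R)$ be the law $Q$ given by \eqref{uQ} for $m=m^R$, with $\nu$ replaced by $\min(\nu,k)$.

\begin{lemma}\label{lem:apriori}
There is $L$, independent of $k$, such that every fixed point of $\mathcal T_k$ belongs to $\mathcal K_L$.
\end{lemma}
\begin{proof}
Let $R=\mathcal T_k(R)$, and let $M$ be the larger of $1$ and the supremum of $u(0,\cdot)$ on ${\rm supp}\,m_0$. Then $M<\infty$ and $R\le Ce^{M/2\sigma}P$, so it suffices to bound $M$.

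Fix $z\in{\rm supp}\,m_0$. Take three independent variables: a free motion $Z$ from $z$, a vector $\xi$ uniform on the unit ball, and a path $\bar Z$ of law $R$. Put $r(t)=\rho\sqrt M\,t^{3/2+1/(2N)}$, so that $r''\in L^2$. An agent may follow the path $X(t)+r(t)\xi$. Apart from $\nu$, this costs at most $C+C\rho^2M$, and we fix $\rho\in(0,1)$ so that this is at most $C+M/2$. After averaging over $\xi$, her expected value of $\nu$ at time $t$ is at most
\begin{equation}\label{spread}
Cr(t)^{-N}\,\E\big[(\sqrt M+|V(t)|+|\bar V(t)|)\,\one_{|X(t)-\bar X(t)|\le r(t)}\big].
\end{equation}
Write $\bar Z(t)=(\bar x+t\bar v+t^{3/2}g_1,\ \bar v+t^{1/2}g_2)$, where $(\bar x,\bar v)=\bar Z(0)$. By (H3), the density of $\bar x+t\bar v$ is bounded uniformly in $t$. Under $P$, the vector $g=(g_1,g_2)$ is independent of $(\bar x,\bar v)$ and has a fixed Gaussian law. Hence the event $|g|>C_1\sqrt M$ contributes to \eqref{spread} at most
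\[
Ce^{M/2\sigma}E_P\big[(\sqrt M+|g|)\one_{|g|>C_1\sqrt M}\big]\le C,
\]
provided that $C_1$ is a large constant. On the complementary event, the indicator in \eqref{spread} confines $\bar x+t\bar v$ to the ball of centre $X(t)$ and radius $r(t)+C_1\sqrt Mt^{3/2}$. This contributes at most
\[
C\sqrt M\,\big(1+C_1\rho^{-1}t^{-1/(2N)}\big)^N\le C\sqrt M\,t^{-1/2}.
\]
Integrating in time gives $M\le M/2+C\sqrt M$.
\end{proof}

\section{The encounters}\label{sec:enc}
Fix a solution $(u,m)$, with feedback $b$ and law $Q$. Put
\[
\kappa=2N+2,\qquad\gamma=(20N)^{-2},\qquad\tau=T/\lceil\eps^{-\gamma}\rceil,\qquad\delta=\eps^{1/4},
\]
and note that $16\kappa(\kappa+1)\gamma\le1$. By (H4) we can choose $K=K_n$ such that
\begin{equation}\label{K}
K/(1+\Lambda_n^2)\to\infty,\qquad K=o(\log n).
\end{equation}
We cut $[0,T]$ into \emph{windows} $[t_k,t_{k+1}]$, with $t_k=k\tau$. The law of $n$ free players is $\PP_0=P^{\otimes n}$, with expectation $\E_0$.

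\subsection{The two-player game and the strategies}
For $t$ in a window, let $p_{ij}(t)$ be the conditional probability under $\PP_0$, given the past, that $i$ and $j$ collide during this window. Its values at the two ends are written $p_{ij}(t_k)$ and $p_{ij}(t_{k+1}^-)$; the latter is the indicator of a collision. Let $\pi_s(y,w)$ be the probability that two free players with relative state $(y,w)$ collide within time $s$. Then $p_{ij}(t)=\pi_{t_{k+1}-t}(Z_i(t)-Z_j(t))$ until the first collision in the window, and $p_{ij}=1$ afterwards. By martingale representation,
\[
dp_{ij}=\zeta_{ij}\cdot d(V_i-V_j),\qquad\zeta_{ji}=-\zeta_{ij},
\]
where $\zeta_{ij}$ is a progressively measurable function of the relative path which vanishes when $p_{ij}\in\{0,1\}$. By absolute continuity, this identity holds in every play. Thus, for $f\in C^2([0,1])$ chosen at time $t_k$, the drift of $f(p_{ij})$ is
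\begin{equation}\label{ito}
f'(p_{ij})\,\zeta_{ij}\cdot(\alpha_i-\alpha_j)+2\sigma f''(p_{ij})\,|\zeta_{ij}|^2 .
\end{equation}
In each window let $\theta_{ij}=\theta(V_i(t_k),V_j(t_k))$ and
\[
c_{ij}=1-e^{-\Lambda_n/\theta_{ij}},\qquad
\varphi_{ij}=-\theta_{ij}\log(1-c_{ij}p_{ij}),\qquad
A_{ij}=\frac{\theta_{ij}c_{ij}\,\zeta_{ij}}{1-c_{ij}p_{ij}},
\]
all three being $0$ if $\theta_{ij}=0$. We have
\begin{equation}\label{phibounds}
0\le\varphi_{ij}\le\Lambda_np_{ij},\qquad
0\le\varphi_{ij}-\theta_{ij}c_{ij}p_{ij}\le e^{C\Lambda_n}p_{ij}^2,\qquad
|A_{ij}|\le e^{C\Lambda_n}|\zeta_{ij}| .
\end{equation}
If $\theta_{ij}>0$, the second term of \eqref{ito} for $\varphi_{ij}$ is $2\sigma|A_{ij}|^2/\theta_{ij}$. When the effort is shared, this equals $\frac32|A_{ij}|^2$ and $A_{ji}=-A_{ij}$. When $i$ yields, it equals $\frac12|A_{ij}|^2$ and $A_{ji}=0$. So in all cases the drift of $\varphi_{ij}$ is
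\begin{equation}\label{key}
A_{ij}\cdot(\alpha_i-\alpha_j)+\tfrac12|A_{ij}|^2-A_{ij}\cdot A_{ji},\qquad\text{and}\quad A_{ij}\cdot A_{ji}\le0 .
\end{equation}
If $\alpha_j=-A_{ji}$, the process $\varphi_{ij}+\int\frac12|\alpha_i|^2$ therefore has drift $\frac12|\alpha_i+A_{ij}|^2$. For $\theta_{ij}>0$, the final value of $\varphi_{ij}$ is the fine. Hence, for an isolated pair with no other costs, $-A_{ij}$ is the best reply to $-A_{ji}$ and costs $\varphi_{ij}(t_k)$. Linearizing this cost at $p_{ij}=0$ gives the price $a$.

\begin{remark}
By \eqref{follmer} and the analogue of \eqref{gibbs}, an isolated pair that cooperates pays $-2\sigma\log(1-(1-e^{-\Lambda_n/\sigma})p)$ in total, where $p=p_{ij}(t_k)$. For a large fine and small $p$ this is about $2\sigma p$. The selfish pair pays about $\frac83\sigma p$ when it shares the effort and $4\sigma p$ under a right of way.
\end{remark}

We now define the strategies. A pair manoeuvres when its collision probability is at least $\delta$, unless one of its members has used up the budget $K$:
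\begin{equation}\label{D}
D_i=\sum_{j\ne i}\one_{t<T_i\wedge T_j}\,\one_{p_{ij}\ge\delta}\,A_{ij},\qquad
T_i=T\wedge\inf\Big\{t:\int_0^t|D_i|^2ds\ge K\Big\}.
\end{equation}
This is well defined by induction on the successive times $T_i$. The feedback $b$ is evaluated at the state from which the manoeuvres have been removed:
\begin{equation}\label{strategy}
\tilde Z_i(t)=Z_i(t)+\int_0^t\big((t-s)D_i(s),\,D_i(s)\big)ds,\qquad
b_i=b(t,\tilde Z_i(t)),\qquad
\alpha_i=b_i-D_i .
\end{equation}
To construct a play, start from $\PP_0$ and add the drifts $-D_i$ by Girsanov's theorem. The $\tilde Z_i$ are then independent free motions. Multiplying the law by $\prod_i\frac{dQ}{dP}(\tilde Z_i)$ adds the drifts $b_i$. The resulting law is unique, hence exchangeable.

\subsection{Estimates that are uniform over deviations}
We say that player $j$ \emph{conforms} in a play if her control has the form \eqref{strategy} for some progressively measurable $D_j$ satisfying
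\[
|D_j|\le\sum_{l\ne j}\one_{p_{jl}\ge\delta}|A_{jl}|,\qquad\int_0^T|D_j|^2dt\le K .
\]
The paths $\tilde Z_j$ of conforming players are independent with law $Q$. By Lemma~\ref{lem:oc}, all moments of $\|b_j\|$ are finite. A play is \emph{tame} if players $2,\dots,n$ conform, and player $1$ either conforms or satisfies $\int_0^T|\alpha_1|^2dt\le K$. In the latter case we set $b_1=0$.

We write $x\prec y$ if, for every $\eta>0$, we have $x\le\eps^{-\eta}y$ for large $n$, uniformly over tame plays. A random variable $R$ is \emph{negligible} if $\E|R|\prec\tau^{1/2}$. Since $e^{C\Lambda_n}\prec1$, it remains negligible after multiplication by $e^{C\Lambda_n}$.

\begin{lemma}\label{lem:free}
Let $\pi_{s,\tau}(y,w)$ be the probability that two free players with relative state $(y,w)$ collide during $[s,\tau]$. For any interval $I\subset[0,T]$ and $0<s\le\tau$,
\begin{gather}
\PP_0(i\text{ and }j\text{ collide during }I\mid Z_i)\le C\eps^{N-1}(|I|+\eps)(1+\|V_i\|),\label{f1}\\
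\int\pi_s(y,w)\,dy\le C\eps^{N-1}(s+\eps)(1+|w|),\label{f2}\\
0\le\pi_\tau-\pi_{s,\tau}\le\pi_s,\qquad
\pi_{s,\tau}+|D\pi_{s,\tau}|\le Cs^{-\kappa}\eps^{N-1}(1+|w|).\label{f3}
\end{gather}
If $w_n\to w\ne0$, the measures $n\tau^{-1}\pi_\tau(y,w_n)\,dy$ converge narrowly to the point mass $\lambda\omega|w|$ at the origin.
\end{lemma}
\begin{proof}
Fix everything except the initial position of one player. The positions that lead to a collision form the $\eps$-neighbourhood of a curve, and its volume is at most $C\eps^{N-1}({\rm length}+\eps)$. This gives \eqref{f2} and, with (H3), \eqref{f1}.

The function $\pi_{s,\tau}$ is the integral of $\pi_{\tau-s}(y',w')$ against the Gaussian kernel of the relative motion. This kernel and its gradient are at most $Cs^{-\kappa}e^{-c|w-w'|^2}$, so \eqref{f3} follows from \eqref{f2}.

With probability tending to one, the relative velocity stays within $\tau^{1/3}$ of $w_n$ up to time $\tau$. The curve is then a graph of slope $o(1)$ over a segment of length $\tau(|w|+o(1))$ issuing from the origin. Away from the two ends, each section of its neighbourhood contains a ball of $\R^{N-1}$ of radius $\eps$ and lies in one of radius $(1+o(1))\eps$. The volume is thus $\omega\eps^{N-1}\tau(|w|+o(1))$. By the length bound, the exceptional event contributes $o(\eps^{N-1}\tau)$.
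\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\Xi\ge0$ be a function of the paths of at most three players, such that $\E_0\Xi\prec\eps^\mu$ and $\E_0\Xi^2\le\eps^{-C}$ for some constants $\mu$ and $C$. Let $\Theta\ge0$ have all its moments bounded uniformly in $n$. Then $\E[\Theta\Xi]\prec\eps^\mu$ in tame plays, and also under $\PP_0$.
\end{lemma}
\begin{proof}
We change the probability twice. First divide it by $\frac{dQ}{dP}(\tilde Z_j)$ for each conforming player $j$ among the three. This yields a probability, because these $\tilde Z_j$ are independent with law $Q$, and it removes their drifts $b_j$. The three players now have controls of energy at most $K$, which we remove by Girsanov's theorem. Under the new probability $\PP'$ they are free and independent. Since $dQ/dP$ is bounded, $\varrho=d\PP/d\PP'$ satisfies $\|\varrho\|_{L^q(\PP')}\le Ce^{CqK}\prec1$ for every $q$. By the Cauchy--Schwarz inequality, $\|\varrho\Theta\|_{L^q(\PP')}\prec1$ as well. H\"older's inequality gives
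\[
\E[\Theta\Xi]\le\|\varrho\Theta\|_{L^q(\PP')}\,(\E_0\Xi)^{1-2/q}\,(\E_0\Xi^2)^{1/q},
\]
and $q$ is arbitrarily large. Under $\PP_0$ take $\varrho=1$.
\end{proof}

From now on, $j$ and $l$ in sums run over distinct players other than $1$, and $k$ runs over the windows. The terms that distinguish an encounter of player $1$ from that of an isolated pair are collected in
\[
\cE=\sum_j|\zeta_{1j}|\Big(1+|b_1|+|b_j|+|\zeta_{1j}|\one_{p_{1j}<\delta}+\sum_l\big(|\zeta_{1l}|+|\zeta_{jl}|\big)\Big).
\]

\begin{lemma}\label{lem:err}
In tame plays, the following variables are negligible:
\begin{gather*}
R_1=\int_0^T\cE\,dt,\qquad R_2=\sup_t\sum_{j,l}p_{1j}p_{1l},\qquad R_3=\sum_{k,j}p_{1j}(t_k)^2,\\
R_4=\sum_{k,j}\one_{\{1\text{ and }j\text{ collide during }[0,t_k]\}}\,p_{1j}(t_{k+1}^-).
\end{gather*}
Moreover $\sum_jp_{1j}\le1+R_2$ at all times, and for every conforming player $i$,
\begin{equation}\label{lln}
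\E\Big(\int_0^T|D_i|\,dt\Big)^2+\sup_t\E\,{\bf d}_2(m^{n,1}(t),m(t))^2\prec\eps^{1/(4\kappa)} .
\end{equation}
\end{lemma}
\begin{proof}
We estimate each summand under $\PP_0$, apply Lemma~\ref{lem:transfer}, and use $n\eps^{N-1}\le C$.

\emph{Entropy production.} Put $I_{ij}=|\zeta_{ij}|^2/p_{ij}$, with $I_{ij}=0$ where $p_{ij}=0$. Apply \eqref{ito} to $f(p)=(p+\eta)\log(p+\eta)$ and let $\eta\to0$. For $t$ in a window this gives
\[
2\sigma\,\E_0\Big[\int_t^{t_{k+1}}I_{ij}\,ds\ \Big|\ \text{the past at }t\Big]=p_{ij}(t)\log\frac1{p_{ij}(t)} .
\]
The right-hand side is bounded, so the integral of $I_{ij}$ over a window has bounded moments of all orders (expand the power and condition successively). Since $|\zeta_{ij}|^2\le I_{ij}$, all the functionals below satisfy the second-moment condition of Lemma~\ref{lem:transfer}. By \eqref{f1}, $\E_0p_{ij}\le C\tau\eps^{N-1}$, and Jensen's inequality yields
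\begin{equation}\label{fisher}
\E_0\int_{t_k}^{t_{k+1}}I_{ij}\,dt\prec\tau\eps^{N-1}.
\end{equation}

\emph{The variable $R_1$.} From $|\zeta_{ij}|^2=I_{ij}p_{ij}$ and \eqref{fisher},
\[
\E_0\int_0^T|\zeta_{ij}|\,dt\prec\tau^{1/2}\eps^{N-1},\qquad
\E_0\int_0^T|\zeta_{ij}|^2\one_{p_{ij}<\delta}\,dt\prec\delta\eps^{N-1}.
\]
For three distinct players, $2|\zeta_{ij}||\zeta_{il}|\le I_{ij}p_{il}+I_{il}p_{ij}$. By \eqref{f1}, $\E_0[p_{il}(t)\mid Z_i,Z_j]\le C\tau\eps^{N-1}(1+\|V_i\|)$. Hence
\begin{equation}\label{triple}
\E_0\int_{t_k}^{t_{k+1}}|\zeta_{ij}||\zeta_{il}|\,dt\prec\tau^2\eps^{2(N-1)}.
\end{equation}
Using $\Theta=1+\|b_1\|+\|b_j\|$ in Lemma~\ref{lem:transfer}, we obtain $\E R_1\prec\tau^{1/2}+\delta+\tau$.

\emph{The variable $R_2$.} Under $\PP_0$, the product $p_{1j}p_{1l}$ has drift $2\sigma\zeta_{1j}\cdot\zeta_{1l}$. In a window it is therefore dominated by the martingale with terminal value
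\[
(p_{1j}p_{1l})(t_{k+1}^-)+2\sigma\int_{t_k}^{t_{k+1}}|\zeta_{1j}||\zeta_{1l}|\,dt .
\]
By \eqref{f1} and \eqref{triple}, the mean of this variable is $\prec\tau^2\eps^{2(N-1)}$. As $p_{1j}p_{1l}\le1$, Doob's weak inequality gives the same bound for the supremum of $p_{1j}p_{1l}$ over the window, with the loss of a logarithm. Summing gives $\E R_2\prec\tau$. The bound on $x=\sum_jp_{1j}$ follows from $x^2\le x+R_2$.

\emph{The variable $R_3$ and \eqref{lln}.} Take $s=\eps^{1/(2\kappa)}$ in \eqref{f3}. If $|w|\le\eps^{-1/5}$, then $\pi_{s,\tau}\le\delta/2$ for large $n$, so $\pi_\tau\ge\delta$ implies $\pi_\tau\le2\pi_s$. By \eqref{f2} and \eqref{gauss}, at each time,
\begin{equation}\label{large}
\E_0\big[(\pi_\tau\one_{\pi_\tau\ge\delta})(Z_i(t)-Z_j(t))\big]\le Cs\,\eps^{N-1}.
\end{equation}
Since $p^2\le\delta p+p\one_{p\ge\delta}$, we get $\E R_3\prec\delta+s/\tau\prec\tau$. Next, $p_{ij}\le\pi_\tau(Z_i-Z_j)$ whenever $\zeta_{ij}\ne0$. So \eqref{fisher}, \eqref{large} and the Cauchy--Schwarz inequality give
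\[
\E_0\int_0^T|\zeta_{ij}|\one_{p_{ij}\ge\delta}\,dt\prec s^{1/2}\eps^{N-1}.
\]
Thus $\E\int|D_i|\prec s^{1/2}$. Together with $\int|D_i|\le\sqrt{TK}$, this bounds the first term of \eqref{lln}, and hence $\E\|Z_i-\tilde Z_i\|^2$. The empirical measure of the independent variables $\tilde Z_j(t)$ has mean squared ${\bf d}_2$-distance at most $Cn^{-1/(N+2)}$ from $m(t)$, since $m(t)$ has a bounded moment of order $2N+5$ \cite{HK}. This proves \eqref{lln}.

\emph{The variable $R_4$.} Condition a summand on the past at $t_k$, and use \eqref{f3} with $s=\tau^2$, then \eqref{f1} and \eqref{f2}. Its expectation under $\PP_0$ is $\prec\tau^2\eps^{N-1}+\tau^{-2\kappa}\eps^{2(N-1)}$. Hence $\E R_4\prec\tau$.
\end{proof}

The next lemma identifies the sum of the values of the encounters, $\Sigma=\sum_{k,j}\varphi_{1j}(t_k)$.

\begin{lemma}\label{lem:source}
In tame plays, $\Sigma$ and $\sum_{k,j}p_{1j}(t_k)$ are at most $C(1+\|V_1\|)$ plus a negligible variable. If in addition $\E\|V_1\|^2$ is bounded and the law of $Z_1$ converges narrowly to some $Q'\ll P$, then
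\[
\E\,\Sigma\longrightarrow\int_\Gamma\int_0^T\nu[m(t)](Z(t))\,dt\,dQ' .
\]
\end{lemma}
\begin{proof}
Let $\tilde a(v,w)$ be bounded and Lipschitz, and put
\[
\nu_n(t,x,v)=\frac{n-1}\tau\int\tilde a(v,w)\,\pi_\tau(x-x',v-w)\,m(t,x',w)\,dx'dw .
\]
We claim that
\begin{equation}\label{replace}
\sum_k\Big|\sum_j\tilde a(V_1(t_k),V_j(t_k))\,p_{1j}(t_k)-\tau\nu_n(t_k,Z_1(t_k))\Big|\quad\text{is negligible.}
\end{equation}
Replace $\pi_\tau$ by $\pi_{\tau^2,\tau}$ in both terms. By \eqref{f2}, \eqref{f3} and Lemma~\ref{lem:transfer}, the total expected error is $\prec\tau$. The two terms are now the integrals of one function against $m^{n,1}(t_k)$ and $m(t_k)$. Its gradient is at most $C\tau^{-2\kappa}(1+\|V_1\|+|w|)$. They thus differ by at most $C\tau^{-2\kappa}(1+\|V_1\|+d)\,d$, where $d={\bf d}_2(m^{n,1}(t_k),m(t_k))$. Since $\E\|V_1\|^2\prec1$, estimate \eqref{lln} bounds the expected sum over $k$ by $\prec\tau^{-2\kappa-1}\eps^{1/(8\kappa)}\prec\tau$. This proves \eqref{replace}.

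By \eqref{f2} and \eqref{gauss}, $|\nu_n|\le C(1+|v|)$. The first assertion follows by taking $\tilde a\equiv1$ and using \eqref{phibounds} and $R_3$.

Let $\tilde\nu$ be \eqref{nu} with kernel $\tilde a$. The last part of Lemma~\ref{lem:free} and the continuity of $m$ show that $\nu_n(s_n,z_n)\to\tilde\nu[m(t)](z)$ whenever $(s_n,z_n)\to(t,z)$ with $t>0$. Hence $\sum_k\tau\nu_n(t_k,Z^n(t_k))\to\int_0^T\tilde\nu[m(t)](Z(t))\,dt$ whenever $Z^n\to Z$ in $\Gamma$. Since $\|V_1\|$ is uniformly integrable,
\begin{equation}\label{limit}
\E\sum_{k,j}\tilde a(V_1(t_k),V_j(t_k))\,p_{1j}(t_k)\longrightarrow\int_\Gamma\int_0^T\tilde\nu[m(t)](Z(t))\,dt\,dQ' .
\end{equation}
By (H5), $a$ can be approximated from above and from below, almost everywhere, by uniformly bounded Lipschitz functions. As $Q'\ll P$, \eqref{limit} also holds for $\tilde a=a$. Finally, $\theta_{1j}c_{1j}-a(V_1(t_k),V_j(t_k))\to0$ uniformly, and we conclude with \eqref{phibounds} and $R_3$.
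\end{proof}

\section{Proof of the main results}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:ex}]
For each $k$, the map $\mathcal T_k$ takes its values in some $\mathcal K_{L_k}$. It is continuous on this set by Lemma~\ref{lem:cpt} and bounded convergence. The Schauder--Tychonoff theorem gives a fixed point $R_k$, which lies in $\mathcal K_L$ by Lemma~\ref{lem:apriori}. Along a subsequence, $R_k\to R\in\mathcal K_L$. Since $\nu[m^{R_k}]\le C(1+|v|)$ uniformly in $k$, Lemma~\ref{lem:cpt} shows that the truncated costs converge in $L^1(P)$ to the untruncated cost $\Psi_0$ of $m^R$. So $R$ is the law \eqref{uQ} associated with $m^R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the strategies \eqref{D}--\eqref{strategy} and put $U=\int u(0,\cdot)\,dm_0$. By symmetry it suffices to consider player $1$. In tame plays $\E\int|\zeta_{1j}|^2<\infty$, so all the stochastic integrals below have mean zero.

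\medskip\noindent\emph{Step 1: $\liminf J_1\ge U$ whenever players $2,\dots,n$ follow the profile.}
After passing to a subsequence we may assume that $J_1$ converges to a finite limit, so that $\E\int|\alpha_1|^2\le C$. Let $S$ be the first time at which $\int_0^t|\alpha_1|^2$ reaches $K$, and $S=T$ if there is none. Then $\PP(S<T)\le C/K$.

After time $S$, replace $\alpha_1$ and $D_2,\dots,D_n$ by zero, keeping the same Brownian motions and the same $\tilde Z_2,\dots,\tilde Z_n$. The new play is tame and agrees with the old one up to $S$. We work with it from now on. Let $\cN_1(S)$ count the players with whom player $1$ has collided by time $S$. By (H2) and \eqref{lln}, the original cost satisfies
\begin{multline}\label{low1}
J_1\ge\E\Big[\int_0^S\tfrac12|\alpha_1|^2dt+\Lambda_n\cN_1(S)\Big]\\
+\E\Big[\int_0^S\tfrac12|V_1|^2dt+\int_0^TF[m(t)](Z_1)\,dt+G[m(T)](Z_1(T))\Big]-o(1).
\end{multline}
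Before $S$, the control of player $j$ is $b_j-\chi_jA_{j1}$, with $\chi_j\in\{0,1\}$, plus her manoeuvres with third players. Insert this in \eqref{key}. The term $-(1-\chi_j)A_{1j}\cdot A_{j1}$ is nonnegative. With $A=\sum_jA_{1j}$, the drift of $\sum_j\varphi_{1j}$ is therefore at least
\[
A\cdot\alpha_1+\tfrac12|A|^2-e^{C\Lambda_n}\cE .
\]
Integrate over the windows, stopping at $S$. By \eqref{phibounds}, the terminal values of the complete windows add up to at most $\Lambda_n(\cN_1(S)+R_4)$. An incomplete window contributes at most $\Lambda_n(1+R_2)\one_{S<T}$, whose mean tends to zero by \eqref{K}. The initial values add up to at least $\Sigma\one_{S=T}$, and $\E[\Sigma\one_{S<T}]\to0$ by Lemma~\ref{lem:source}. We obtain
\begin{equation}\label{low2}
\E\Big[\int_0^S\tfrac12|\alpha_1|^2dt+\Lambda_n\cN_1(S)\Big]\ge\E\int_0^S\tfrac12|\alpha_1+A|^2dt+\E\,\Sigma-o(1).
\end{equation}

By \eqref{follmer}, the law of $Z_1$ has bounded entropy relative to $P$. Along a subsequence it converges to a law $Q'\ll P$ with initial marginal $m_0$. Let $\hat Z$ have the same initial state and noise as $Z_1$, and the control $(\alpha_1+A)\one_{t\le S}$. Since $\int|A|\le e^{C\Lambda_n}R_1$, the law of $\hat Z$ also converges to $Q'$. By \eqref{follmer} and the lower semicontinuity of entropy,
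\[
\liminf\E\int_0^S\tfrac12|\alpha_1+A|^2dt\ge2\sigma H(Q'|P).
\]
We combine this with \eqref{low1}, \eqref{low2}, Lemma~\ref{lem:source} and the lower semicontinuity of the kinetic term. In view of \eqref{gibbs}, the result is
\[
\liminf J_1\ge2\sigma H(Q'|P)+\int\Psi_0\,dQ'\ge U .
\]

\medskip\noindent\emph{Step 2: $\limsup J^n\le U$.}
Now everyone follows the profile, so the play is tame. The $\tilde Z_i$ are independent with law $Q$, and \eqref{lln} gives the convergence of the trajectories and of the empirical measures stated in point 1. It also gives $\E\int|b_1||D_1|\to0$. Put $W=\int_0^T\!\int\nu[m(t)]\,m\,dz\,dt$. Since the feedback $b$ has cost $U$ in the limit problem,
\begin{equation}\label{up1}
J^n=U-W+\E\Big[\int_0^T\tfrac12|D_1|^2dt+\Lambda_n\cN_1\Big]+o(1).
\end{equation}
By Lemma~\ref{lem:source}, $\E\,\Sigma\to W$. From \eqref{D} and \eqref{strategy},
\begin{equation}\label{isolated}
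\alpha_1-\alpha_j=-\one_{t<T_1\wedge T_j}(A_{1j}-A_{j1})+e_j,\qquad\sum_j|\zeta_{1j}||e_j|\le e^{C\Lambda_n}\cE .
\end{equation}
Let $\cN'$ count the pairs $(k,j)$ such that $1$ and $j$ collide in window $k$ and $t_{k+1}\le T_1\wedge T_j$. Let $\cN''$ count those with a collision and $t_{k+1}>T_1\wedge T_j$. Then $\cN_1\le\cN'+\cN''$. We apply \eqref{ito} to three functions. Each has $|f'|\le e^{C\Lambda_n}$, so the terms $e_j$ make a negligible contribution.

(a) Take $\varphi_{1j}$ and stop at $T_1\wedge T_j$. By \eqref{key} and \eqref{isolated}, its drift is $-\frac12|A_{1j}|^2$, apart from $e_j$. Moreover,
\[
|D_1|^2\le\sum_j\one_{t<T_1\wedge T_j}|A_{1j}|^2+e^{C\Lambda_n}\cE .
\]
The terminal values are nonnegative. If $\Lambda<\infty$, all $\theta_{1j}$ are positive, and these values add up to at least $\Lambda_n\cN'$. Thus
\begin{equation}\label{up2}
\E\int_0^T\tfrac12|D_1|^2dt+\one_{\Lambda<\infty}\,\Lambda_n\E\,\cN'\le W+o(1).
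\end{equation}
In particular, $\PP(T_1<T)\le C/K$.

(b) Take $f(p)=(1-cp)^{-1/3}-1$ with $c=\max(c_{1j},c_{j1})$, and stop at $T_1\wedge T_j$. Apart from $e_j$, the drift is
\[
\frac{c^2}3\,(1-cp_{1j})^{-7/3}\,|\zeta_{1j}|^2\Big(\frac{8\sigma}3-\theta_{1j}-\theta_{j1}\Big)\le0 .
\]
We have $f(p)\le p+e^{C\Lambda_n}p^2$ and $f(1)\ge e^{\Lambda_n/12\sigma}-1$. Lemmas~\ref{lem:err} and~\ref{lem:source} give $(e^{\Lambda_n/12\sigma}-1)\,\E\,\cN'\le C$. Hence $\Lambda_n\E\,\cN'\to0$ if $\Lambda=\infty$.

(c) Take $f(p)=p$. Apart from $e_j$, the drift of $p_{1j}$ is nonpositive at all times. We use exchangeability, and then apply this from time $t_k\vee T_1$ on:
\begin{align*}
\E\,\cN''&\le2\,\E\sum_{k,j}\one_{T_1<t_{k+1}}\,p_{1j}(t_{k+1}^-)\\
&\le2\,\E\Big[\one_{T_1<T}\Big(1+R_2+\sum_{k,j}p_{1j}(t_k)\Big)\Big]+e^{C\Lambda_n}\E R_1 .
\end{align*}
By Lemma~\ref{lem:source} and the Cauchy--Schwarz inequality, $\Lambda_n\E\,\cN''\le C\Lambda_nK^{-1/2}+o(1)$, which tends to zero by \eqref{K}.

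Together, (a), (b) and (c) bound the expectation in \eqref{up1} by $W+o(1)$. This proves Step 2. They also show that $\Lambda_n\E\,\cN_1\to0$ when $\Lambda=\infty$.

\medskip\noindent\emph{Step 3: conclusion.}
Step 1 applies in particular when player $1$ follows the profile, so $J^n\to U$. Let $\delta_n=J^n-\inf J_1$, the infimum being taken over the plays of point 2. Step 1, applied to almost minimizing plays, gives $\delta_n\to0$. If $\Lambda=\infty$, \eqref{up1} now gives $\E\int\frac12|D_1|^2\to W$. Since $\E\int|b_1||D_1|\to0$, point 3 follows.
\end{proof}

\section{Appendix}
The price $a$ is at most $4\sigma$, so it vanishes with the noise. The deterministic model of \cite{AMMT} is recovered in this limit.

\begin{proposition}
Assume {\rm(H2)} and {\rm(H3)}. Assume also, as in \cite{AMMT}, that $m_0$ is H\"older continuous, that $F[m]$ and $G[m]$ are bounded in $C^2$ uniformly in $m$, and that $m\mapsto F[m]$ is Lipschitz with values in $C^2$. Fix $\lambda$ and $T$. Let $(u_k,m_k)$ solve \eqref{MFG} with $\sigma=\sigma_k\to0$ and any conventions. Then, along a subsequence, $m_k(t)\to m(t)$ in $\cP_1$ for every $t$, where $(u,m)$ solves \eqref{MFG} with $\sigma=0$ and $\nu=0$ in the sense of \cite[Definition 2.1]{AMMT}.
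\end{proposition}
\begin{proof}
Let $Q_k$ be the optimal laws. Let $z\mapsto\alpha^z\in L^2(0,T;\R^N)$ be a Borel map with finitely many values, and let an agent starting at $z$ use $\alpha^z$. For each value, her motion is a deterministic translate of the free one. Her density $\mu_k$ therefore satisfies $\int(1+|v|)\sup_x\mu_k(t,x,v)\,dv\le C_\alpha$, and her expected payment of $\nu[m_k]$ is at most
\[
C_\alpha\,\sigma_k\,E_{Q_k}\int_0^T(1+|V|)\,dt .
\]
Comparing $Q_k$ with the choice $\alpha=0$ shows that $E_{Q_k}\int(|D_vu_k|^2+|V|^2)\,dt$ is bounded. So the $Q_k$ are tight with bounded second moments. Let $Q$ be a limit point and $m=m^Q$.

Let $J$ be the deterministic cost of a path when $m$ is given, and $u$ the corresponding value function. By the optimality of $Q_k$ and the lower semicontinuity of the energy, $\int J\,dQ$ is at most the mean deterministic cost of the controls $\alpha^z$. Since $u(0,\cdot)$ is continuous and $m_0$ has compact support, the infimum of this mean cost over the maps $\alpha$ is $\int u(0,\cdot)\,dm_0$. Hence $Q$ is carried by optimal trajectories.

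By \cite[Proposition 3.1, Lemmas 3.2, 3.4 and 3.5, and Theorem 4.1]{AMMT}, $u$ is a locally Lipschitz viscosity solution of the Hamilton--Jacobi equation, the optimal trajectory is unique for almost every initial state, and the image of $m_0$ by these trajectories is a bounded solution of the continuity equation. This image is $m$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ach} Y. Achdou, \emph{State constrained optimal control problems with control on the acceleration. Applications to kinetic mean field games}, arXiv:2510.07332.
\bibitem{AMMT} Y. Achdou, P. Mannucci, C. Marchi, N. Tchou, \emph{Deterministic mean field games with control on the acceleration}, NoDEA 27 (2020); arXiv:1908.03330.
\bibitem{AMMT2} Y. Achdou, P. Mannucci, C. Marchi, N. Tchou, \emph{Deterministic mean field games with control on the acceleration and state constraints}, SIAM J. Math. Anal. 54 (2022).
\bibitem{CM} P. Cannarsa, C. Mendico, \emph{Mild and weak solutions of mean field game problems for linear control systems}, Minimax Theory Appl. 5 (2020).
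\bibitem{Car} P. Cardaliaguet, \emph{The convergence problem in mean field games with local coupling}, Appl. Math. Optim. 76 (2017).
\bibitem{Deg} P. Degond, C. Appert-Rolland, M. Moussa\"id, J. Pettr\'e, G. Theraulaz, \emph{A hierarchy of heuristic-based models of crowd dynamics}, J. Stat. Phys. 152 (2013).
\bibitem{FGL} F. Flandoli, M. Ghio, G. Livieri, \emph{$N$-player games and mean field games of moderate interactions}, Appl. Math. Optim. 85 (2022).
\bibitem{Fol} H. F\"ollmer, \emph{Time reversal on Wiener space}, in Lecture Notes in Math. 1158, Springer, 1986.
\bibitem{GM} M. Griffin-Pickering, A. R. M\'esz\'aros, \emph{A variational approach to first order kinetic mean field games with local couplings}, Comm. Partial Differential Equations 47 (2022).
\bibitem{Gue} O. Gu\'eant, \emph{Mean field games equations with quadratic Hamiltonian: a specific approach}, Math. Models Methods Appl. Sci. 22 (2012).
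\bibitem{HR} A. Hammond, F. Rezakhanlou, \emph{The kinetic limit of a system of coagulating Brownian particles}, Arch. Ration. Mech. Anal. 185 (2007).
\bibitem{HB} S. Hoogendoorn, P. Bovy, \emph{Simulation of pedestrian flows by optimal control and differential games}, Optimal Control Appl. Methods 24 (2003).
\bibitem{HK} J. Horowitz, R. L. Karandikar, \emph{Mean rates of convergence of empirical measures in the Wasserstein metric}, J. Comput. Appl. Math. 55 (1994).
\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006).
\bibitem{Lan} O. E. Lanford, \emph{Time evolution of large classical systems}, in Lecture Notes in Phys. 38, Springer, 1975.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).
\bibitem{Leh} J. Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013).
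\bibitem{LSY} E. H. Lieb, R. Seiringer, J. Yngvason, \emph{Bosons in a trap: a rigorous derivation of the Gross--Pitaevskii energy functional}, Phys. Rev. A 61 (2000).
\bibitem{LS} R. S. Liptser, A. N. Shiryaev, \emph{Statistics of Random Processes I}, second edition, Springer, 2001.
\bibitem{MS} N. Mimikos-Stamatopoulos, \emph{Weak and renormalized solutions to a hypoelliptic mean field games system}, SIAM J. Math. Anal. 56 (2024).
\end{thebibliography}
\end{document}
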